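# Consistency of community detection without a model for the links between communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity ignores the arrangement of links between communities and is consistent only under parameter constraints, while likelihood criteria avoid the constraints by modeling these links. We ask whether a criterion can be consistent when nothing is assumed about the links between communities except that they are weaker than the links within. We show that the sum of the square roots of the within-community edge counts has this property. It is essentially the only continuous function of block edge counts and community sizes that does, so the block model likelihoods, the modularities and the normalized cut all fail. Under the degree-corrected block model itself, we determine all additive criteria whose population version identifies every assortative model. We also show that a small modification of the square root criterion has no resolution limit. It recovers an unknown number of communities exactly, for arbitrary sizes, densities and degree variation, under one condition on within-community degrees that is optimal up to an absolute constant.

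## 1. Introduction

Many methods for finding communities in a network assign a score to each partition of the nodes and report the partition with the highest score. Some scores are profile likelihoods of the stochastic block model or of its degree-corrected extension [3, 12]. Others, such as modularity [13] and the normalized cut [14], formalize the idea that a community is better connected internally than externally.

A framework for comparing such criteria was developed by Bickel and Chen [3] and extended to degree-corrected models by Zhao, Levina and Zhu [18]. The latter point out that likelihoods use the whole pattern of links between communities, whereas modularities are unaffected by rearranging them. They find that modularities need constraints on the parameters. For two communities, the constraint for Newman–Girvan modularity is simply $P_{12}^2<P_{11}P_{22}$. For more communities it is stronger than this inequality for each pair and involves the community sizes, which reflects the resolution limit of modularity [9].

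Later work has sharpened this theory in several directions. Gao et al. [10] obtained minimax rates with sharp constants under degree correction, for a known number of communities of comparable sizes. Arts [2] treated the degree-corrected likelihood at logarithmic degrees with a fixed number of communities, and Chen, Li and Xu [4] analyzed a convex relaxation of modularity under a density gap condition. Without degree correction, exact recovery of many communities was studied in [6] for equal sizes, and in [11] for unequal sizes with a common probability of links between communities. Unstructured links are allowed in [5, 8], where one threshold must separate all within-community probabilities from all between-community ones. The constant Potts model [15] also relies on one density threshold to avoid the resolution limit. Axioms for criteria, without a statistical model, are studied in [16].

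In this paper we ask which criteria are consistent under the pairwise inequality alone. The answer is centered on a criterion with no null model: count the edges inside each community, take square roots, and add. The formula is familiar in document clustering. With a matrix of cosine similarities in place of the adjacency matrix, it is the spherical $k$-means objective [7], called $\mathcal I_2$ in [17]. We prove that it is consistent for networks, that it is essentially unique, and that a regularized version also finds the number of communities. To our knowledge, no earlier result gives exact recovery at logarithmic degrees with the number of communities unknown and their sizes, densities and degree parameters all unrestricted.

Section 2 introduces the models and criteria. Section 3 states the consistency results, and Section 4 the theorems characterizing consistent criteria. Section 5 gives two examples, and Section 6 discusses limitations. Proofs are collected in the Appendix.

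## 2. Assortative models and detection criteria

Let $A$ be the symmetric binary adjacency matrix of a network on $[n]=\{1,\dots,n\}$. For node sets $S,T$, write $A(S,T)=\sum_{i\in S,j\in T}A_{ij}$ and $A(S)=A(S,S)$. We use the same notation for other matrices, and write $v(S)=\sum_{i\in S}v_i$ for a vector $v$. A labeling $\mathbf e$ with classes $V_1,V_2,\dots$ determines

$$O_{kl}=A(V_k,V_l),\qquad O_k=\sum_lO_{kl},\qquad n_k=|V_k|,\qquad f_k=n_k/n .$$

Let $L=A([n])$. The true labeling is $\mathbf c$, with communities $G_1,\dots,G_K$. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}$. As in [18], self-loops are allowed.

The degree-corrected block model sets $p_{ij}=\rho_n\theta_i\theta_jP_{c_ic_j}$. In the formulation of [18], $P$ is fixed and the pairs $(c_i,\theta_i)$ are drawn independently from a fixed finite distribution, with $\theta_i>0$. We call this model *assortative* if

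$$P_{ab}^2<P_{aa}P_{bb}\qquad\text{for all }a\ne b. \tag{2.1}$$

The constraints imposed in [18] for either modularity imply (2.1). So does the common assumption that $P_{aa}>P_{ab}$ for all $b\neq a$.

Most of our results hold under a larger model, which keeps the degree-corrected form only inside communities. In the *general assortative model* there are weights $\sigma_i\in(0,1]$ and a gap $\delta\in(0,1]$ such that

$$p_{ij}=\sigma_i\sigma_j\ \text{ if }c_i=c_j,\qquad p_{ij}\le(1-\delta)\sigma_i\sigma_j\ \text{ if }c_i\ne c_j. \tag{2.2}$$

The probabilities between communities are otherwise arbitrary. An assortative degree-corrected block model satisfies (2.2) with $\sigma_i=\theta_i(\rho_nP_{c_ic_i})^{1/2}$. Put

$$s_a=\sigma(G_a),\qquad d_i=\sigma_is_{c_i},\qquad d=\min_id_i .$$

Thus $d_i$ is the expected number of neighbors of node $i$ in its own community.

A sequence of models (2.2) is *regular* if $K$ and $\delta$ are fixed, $|G_a|\asymp n$, and $\sigma_i^2\asymp\lambda_n/n$ uniformly in $i$. The assortative models of [18] are almost surely regular given $(\mathbf c,\boldsymbol\theta)$, with $\lambda_n=n\rho_n$.

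We study the *square root criterion* and its regularized version,

$$Q_{\rm SQ}(\mathbf e)=\sum_k\sqrt{O_{kk}},\qquad Q_{\tau,\epsilon}(\mathbf e)=\sum_k(O_{kk}-\tau n_k)_+^{(1+\epsilon)/2}. \tag{2.3}$$

Table 1 lists the four criteria of [18] for comparison.

**Table 1.** The criteria compared in [18].

| | Without degree correction | With degree correction |
|---|---|---|
| Modularity | $\sum_k(O_{kk}-f_k^2L)$ (ERM) | $\sum_k(O_{kk}-O_k^2/L)$ (NGM) |
| Likelihood | $\sum_{kl}O_{kl}\log\frac{O_{kl}}{n_kn_l}$ (BM) | $\sum_{kl}O_{kl}\log\frac{O_{kl}}{O_kO_l}$ (DCBM) |

The reason for the square root is that (2.2) gives $\sqrt{\mathbb EA(S)}\le\sigma(S)$, with equality exactly when $S$ lies in one community. The right side is additive over a partition. In the population, therefore, mixing communities always lowers $Q_{\rm SQ}$, while splitting them leaves it unchanged. When $K$ is unknown, noise can break this tie in favor of splitting. The term $\tau n_k$ discourages small or sparse pieces, and the excess exponent $\epsilon$ discourages large ones.

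## 3. Consistency of the square root criterion

We identify labelings that differ by a permutation of labels. A criterion is *strongly consistent* if $\mathbf c$ is its unique maximizer with probability tending to one. It is *weakly consistent* if the largest fraction of nodes misclassified by any maximizer tends to zero in probability. We begin with known $K$.

**Theorem 3.1.** *For a regular sequence of general assortative models, $Q_{\rm SQ}$, maximized over labelings with at most $K$ classes, is weakly consistent if $\lambda_n\to\infty$ and strongly consistent if $\lambda_n/\log n\to\infty$.*

Under the degree-corrected block model, condition (2.1) is also necessary apart from the case of equality. If $P_{ab}^2>P_{aa}P_{bb}$, exchanging half of $G_a$ with half of $G_b$ increases the population value of $Q_{\rm SQ}$.

The next result is nonasymptotic. It does not assume regularity, and $K$ is unknown.

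**Theorem 3.2.** *There is an absolute constant $C_0$ such that, for $n\ge3$ and every model (2.2), the following holds with probability at least $1-1/n$. For all $\tau,\epsilon>0$ satisfying*

$$\frac{C_0}{\tau}\le\epsilon\le\frac{\delta}{C_0\log n},\qquad \tau\le\frac{\delta d}{C_0}, \tag{3.1}$$

*the true partition is the unique maximizer of $Q_{\tau,\epsilon}$ over all partitions of $[n]$ into any number of classes.*

The range (3.1) is nonempty exactly when

$$\delta^2d\ge C_0^3\log n. \tag{3.2}$$

This condition does not involve $K$, the ratios of community sizes or densities, or the largest degree. The number of communities may be of order $n/\log n$. The conclusion also survives any subsequent deletion of edges between communities, since this leaves $Q_{\tau,\epsilon}(\mathbf c)$ unchanged and cannot increase any other value.

No method can improve (3.2) by more than a constant factor over the class (2.2). Take two communities of equal size, with link probability $\alpha\log n/n$ within and $(1-\delta)\alpha\log n/n$ between. Exact recovery is then impossible if $\alpha(1-\sqrt{1-\delta})^2<2$ [1]. Since $d=(\alpha/2)\log n$ and $1-\sqrt{1-\delta}\le\delta$, it is impossible whenever $\delta^2d/\log n$ is a constant smaller than one.

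For fixed $\delta$, the tuning requires little knowledge of the model. The choice $\tau=\log^2n$, $\epsilon=(\log n)^{-3/2}$ satisfies (3.1) for large $n$ whenever $d/\log^2n\to\infty$. For regular sequences we can tune from the average degree $\bar d=L/n$ and obtain the degree conditions of Theorem 3.1 without knowing $K$.

**Theorem 3.3.** *Consider a regular sequence, and maximize $Q_{\tau,\epsilon}$ over all partitions.*

*(i) If $\lambda_n/\log n\to\infty$, the criterion is strongly consistent for $\tau=\omega^2\log n$ and $\epsilon=1/(\omega\log n)$, where $\omega=(\bar d/\log n)^{1/4}$.*

*(ii) If $\lambda_n\to\infty$, the criterion is weakly consistent for $\tau=\bar d^{1/2}$ and $\epsilon=\bar d^{-1/4}$. That is, every maximizer has $K$ classes that differ from $G_1,\dots,G_K$ in $o_P(n)$ nodes.*

## 4. General theorems characterizing consistent criteria

We now consider the class of criteria studied in [3, 18], with edge counts normalized by their total:

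$$Q(\mathbf e)=F\big(O(\mathbf e)/L,\ f(\mathbf e)\big). \tag{4.1}$$

We assume that $F$ is invariant under relabeling, and continuous wherever all its arguments are positive. Up to transformations that do not affect the maximizers, this covers $Q_{\rm SQ}$, the criteria of Table 1 and the normalized cut.

Let $\mathcal W$ be the set of symmetric $K\times K$ matrices with positive entries summing to one and with $W_{ab}^2<W_{aa}W_{bb}$ for $a\ne b$.

**Theorem 4.1.** *Fix $K\ge2$ and a sequence $\lambda_n\to\infty$ with $\lambda_n=o(n)$. Suppose that (4.1) is weakly consistent for every regular sequence of general assortative models with this $K$ and $\lambda_n$. Then there is a strictly increasing function $\phi$ such that*

$$F(W,z)=\phi\Big(\sum_a\sqrt{W_{aa}}\Big)$$

*for all $W\in\mathcal W$ and all positive probability vectors $z$.*

Every such criterion therefore ranks assortative partitions exactly as $Q_{\rm SQ}$ does. The theorem does not assume that $F$ is additive or that it ignores the off-diagonal counts.

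For $K=2$, the theorem excludes ERM and BM because they depend on $z$. To exclude the others, consider two limits of matrices in $\mathcal W$:

$$\begin{pmatrix}0.2&0\\0&0.8\end{pmatrix},\qquad\begin{pmatrix}0.45&0.05\\0.05&0.45\end{pmatrix}.$$

Both have $\sum_a\sqrt{W_{aa}}=\sqrt{1.8}$. However, NGM takes the values $0.32$ and $0.40$, DCBM approximately $0.50$ and $0.37$, and the normalized cut $0$ and $0.2$.

If the degree-corrected block model holds exactly, more criteria are available. We determine those that share the additive form of modularity,

$$Q(\mathbf e)=\sum_kg\big(\sqrt{O_{kk}/L},\ O_k/L,\ f_k\big). \tag{4.2}$$

Here $g$ is continuous on $\mathcal D\times(0,1)$, where $\mathcal D=\{(x,y):x>0,\ x^2<y<(1+x^2)/2\}$. This domain contains the arguments whenever $K\ge2$ and $O$ has positive entries.

The population version of $Q$ is obtained by distributing the nodes with each value of $(c_i,\theta_i)$ over $K$ classes in fixed proportions, and replacing $O/L$ and $f$ by their limits. We say that $Q$ *identifies* the model if, among distributions giving each class a positive share of nodes, the true partition is the unique maximizer. This is the key condition $(*)$ of [18], restricted to nonempty classes.

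**Theorem 4.2.** *The criterion (4.2) identifies every assortative degree-corrected block model with positive $P$, for every $K\ge2$, if and only if*

$$g(x,y,z)=y\,\psi(x/y)+\alpha z+\gamma \tag{4.3}$$

*for constants $\alpha,\gamma$ and a convex, strictly increasing function $\psi$ on $(0,\infty)$.*

The last two terms of (4.3) sum to a constant for given $K$, so none of these criteria uses the community sizes. This extends an observation made in [18] for the criteria of Table 1. The choice $\psi(s)=s^2$ gives $K$ minus the normalized cut. Neither modularity has the form (4.3), even with a resolution parameter. If $g$ does not depend on $y$, then $\psi(s)/s$ is constant and we recover $Q_{\rm SQ}$.

The theorem also explains why (2.3) needs corrections that vanish asymptotically. If $\gamma\ge0$, halving a community does not decrease the population value of (4.2). If $\gamma<0$, merging two sufficiently similar communities increases it. Hence no fixed $g$ identifies $K$ in all assortative models.

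## 5. Examples

**5.1. Communities on different scales.** Let $d\asymp\log n$ satisfy (3.2) with $\delta=1/2$. Half of the nodes form one community with link probability $2d/n$, and the rest form cliques of size $d$. Two of the cliques are linked to each other with probability $1/2$, and there are no other links between communities.

No density threshold separates within from between. If the null term of NGM is multiplied by a resolution parameter $\kappa$, its population version gains by splitting the large community when $\kappa>2+o(1)$. It gains by merging the two cliques unless $\kappa\gtrsim n/d$. Thus every $\kappa$ fails, whereas Theorem 3.2 gives exact recovery.

**5.2. A few boundary nodes.** Let all $\sigma_i$ be equal. The first community has two parts of relative sizes $1$ and $t$, and the second has relative size $4$. Only the part of size $t$ links to the second community, with half the within-community probability. Up to a common factor, the expected matrices $O$ before and after moving this part to the second class are

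$$\begin{pmatrix}(1+t)^2&2t\\2t&16\end{pmatrix},\qquad\begin{pmatrix}1&t\\t&16+4t+t^2\end{pmatrix}.$$

The move changes both likelihood criteria by $2t\log(1/t)+O(t)$, so they prefer the wrong partition for small $t$. It changes $Q_{\rm SQ}$ by $-t/2+O(t^2)$.

## 6. Summary and discussion

A criterion that ignores the links between communities needs no parameter constraint beyond assortativity. When those links follow no model, consistency forces the criterion to ignore them and to combine the remaining counts through square roots. The same form, slightly regularized, recovers communities on all scales at once.

As in [3, 18], the results concern global maximizers. We give no efficient algorithm, and one should not be expected throughout (3.2), which includes regimes conjectured to be computationally hard [6]. The constant $C_0$ is not optimized, and we have not studied performance on data. The optimality of (3.2) is a worst-case statement, and special configurations permit smaller communities [11]. Choosing $\tau$ and $\epsilon$ from the data over the whole range (3.2), including $\delta\to0$, remains open.

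## Appendix

We write $X=A-\mathbb EA$. The letter $C$ denotes constants that may change from line to line. They are absolute and independent of $C_0$ in Lemma A.2 and in the proof of Theorem 3.2. Elsewhere they may depend on the regular sequence.

Let $Z$ be a sum of $A_{ij}$ over a fixed set of ordered pairs. It is a combination of independent Bernoulli variables with coefficients at most 2, so its variance is at most $2\mathbb EZ$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|Z-\mathbb EZ|\le2\sqrt{x\,\mathbb EZ}+2x,\quad\text{and hence}\quad Z\le(1+\xi)\mathbb EZ+3x/\xi\quad(0<\xi\le1). \tag{A.1}$$

Taking $x=2n$ and a union bound gives, for regular sequences with $\lambda_n\to\infty$,

$$\max_{S,T}|X(S,T)|=o_P(n\lambda_n). \tag{A.2}$$

### Proof of Theorem 4.1

*Step 1: networks with two valid partitions.* Divide the nodes into finitely many types with positive proportions $\zeta_u$. Let $H$ be a symmetric matrix indexed by types, with positive entries summing to one. Link types $u,v$ with probability $(\lambda_n/n)H_{uv}/(\zeta_u\zeta_v)$. An assignment $\mathbf e$ of types to $K$ nonempty classes has $(O/L,f)\to(W^{\mathbf e},z^{\mathbf e})$ in probability, where the limit is obtained by summing $H$ and $\zeta$ over classes.

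Call an assignment *valid* if $H_{uv}^2=H_{uu}H_{vv}$ within classes and $H_{uv}^2\le H_{uu}H_{vv}$ between them. If $\mathbf c$ is valid with strict inequalities, it defines a regular sequence. By weak consistency and (A.2), the maximum of $Q$ then converges to $F(W^{\mathbf c},z^{\mathbf c})$. Consequently, for every assignment $\mathbf e$,

$$F(W^{\mathbf c},z^{\mathbf c})\ge F(W^{\mathbf e},z^{\mathbf e}). \tag{A.3}$$

This extends to every valid $\mathbf c$: multiply the entries of $H$ between its classes by a factor increasing to one, renormalize, and use continuity. Hence two valid assignments have the same value of $F$.

*Step 2: local invariance.* Write $W\in\mathcal W$ as $xx^T-\Delta$, where $x_a=\sqrt{W_{aa}}$. Then $\Delta$ has zero diagonal, $0<\Delta_{ab}<x_ax_b$ for $a\neq b$, and

$$\sum_{ab}\Delta_{ab}=s^2-1,\qquad\text{where }s=\sum_ax_a\in(1,\sqrt K).$$

Fix $a\ne b$. Choose $0<t<\min_{kl}W_{kl}$ and $0<t'<z_a$, and for $l\notin\{a,b\}$ choose $0\le\eta_l<\min(tx_l,\Delta_{al})$. Split class $a$ into a type $*$ of proportion $t'$ and a remainder $a'$, and set

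$$H_{**}=t^2,\qquad H_{*a'}=t(x_a-t),\qquad H_{a'a'}=(x_a-t)^2,$$
$$H_{*b}=tx_b,\qquad H_{*l}=tx_l-\eta_l,\qquad H_{a'k}=W_{ak}-H_{*k}\quad(k\ne a).$$

The other entries are those of $W$. All entries are positive, and it is valid to assign $*$ to either $a$ or $b$. By Step 1, $F$ is unchanged by the move that transfers $t$ from $x_a$ to $x_b$, $t'$ from $z_a$ to $z_b$, and $\eta_l$ from $\Delta_{al}$ to $\Delta_{bl}$.

Fix a small $t_0>0$. Apply this move with parameters $(t_0+h,\,t_0+h',\,\eta)$, and then the move from $b$ to $a$ with parameters $(t_0,t_0,0)$. The net transfers are $(h,h',\eta)$. These can be any sufficiently small numbers with $\eta_l\geq 0$, uniformly over a neighborhood of the starting point. Exchanging $a$ and $b$ reverses the sign of $\eta$. Such transfers span all directions preserving $\sum x_a$, $\sum z_a$ and $\sum\Delta_{ab}$. Thus $F$ is locally constant on each level set of $s$.

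*Step 3: the level sets are connected.* For fixed $x$, the possible $(W,z)$ form a convex set. It contains the point with uniform $z$ and

$$W_{ab}=x_ax_b\,\frac{1-\|x\|^2}{s^2-\|x\|^2}\qquad(a\ne b).$$

Moving $x$ linearly to $(s/K,\dots,s/K)$ preserves $\|x\|<1$, so this point stays in the level set. It ends at the matrix $W(s)$ with equal diagonal entries and equal off-diagonal entries. Therefore $F=\phi(s)$ for some function $\phi$.

*Step 4: monotonicity.* In the block model with matrix $W(s)$ and equal community sizes, spread a fixed fraction of each community evenly over all classes. This produces $W(s')$ for any chosen $s'\in(1,s)$. Subdividing the communities into types accordingly, (A.3) shows that $\phi$ is nondecreasing.

Suppose $\phi$ were constant on an open interval containing $s'$ and $s$. With probability tending to one, this labeling would then have the same value as a consistent maximizer. It would be a maximizer with a nonvanishing fraction of errors, a contradiction. ∎

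### Proof of Theorem 4.2

Let $W$ be the limit of $O(\mathbf c)/L$, and put $x_a=\sqrt{W_{aa}}$ and $y_a=\sum_bW_{ab}$. For any distribution of $(c_i,\theta_i)$, a suitable $P$ produces any prescribed $W\in\mathcal W$. If class $k$ receives the share $T_{ka}$ of the total degree parameter of community $a$, the limit of $O/L$ is $TWT^T$.

*Sufficiency.* The first two arguments of $g$ for class $k$ satisfy $x_k'\le\sum_aT_{ka}x_a$ and $y_k'=\sum_aT_{ka}y_a$. The inequality is strict if the class meets two communities. Monotonicity and Jensen's inequality give

$$y_k'\psi(x_k'/y_k')\le\sum_aT_{ka}\,y_a\psi(x_a/y_a),$$

strictly for such a class. Now sum over $k$. Equality requires each of the $K$ classes to lie in one community, which forces the true partition.

*Necessity.* For $v_i=(x_i,y_i)$ with positive coordinates and $0<\varrho\le1$, call $(v_1,v_2,\varrho)$ *feasible* if

$$b_i:=y_i-x_i^2-\varrho x_1x_2>0\quad(i=1,2),\qquad b_0:=1-y_1-y_2-b_1-b_2>0.$$

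If $\varrho<1$, there is then an assortative model whose first two communities have coordinates $v_1,v_2$ and $W_{12}=\varrho x_1x_2$. To construct it, add $N$ communities with

$$W_{ij}=\frac{b_i}{N},\qquad W_{jj}=\frac{2b_0}{3N},\qquad W_{jj'}=\frac{b_0}{3N(N-1)}\qquad(i\le2<j,j',\ j\ne j'),$$

and take $N$ large. The proportions $z_1,z_2>0$ are arbitrary subject to $z_1+z_2<1$. We only redistribute the first two communities.

*Step 1: dependence on $z$.* Take a feasible triple with $\varrho=1/2$. Within community 1, give a proportion $t<z_1$ of all nodes a degree parameter tending to zero, keeping $W$ fixed. Moving these nodes to class 2 yields in the limit

$$g(v_1,z_1)+g(v_2,z_2)\ge g(v_1,z_1-t)+g(v_2,z_2+t).$$

The same argument in the opposite direction gives equality. Any two values of $z_1$ can be paired with the same small $z_2$. Hence the increments of $g(v_1,\cdot)$ depend only on the step $t$, and by continuity this function is affine. The same holds for $g(v_2,\cdot)$, with the same slope. Every $v_1\in\mathcal D$ is feasible with $v_2=(\eta,\eta)$ for all small $\eta$, so the slope is a constant $\alpha$. Write $g=g_0(x,y)+\alpha z$.

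*Step 2: dependence along rays.* Let $(v_1,v_2,1)$ be feasible. Place fractions $t_1,t_2\in[0,1]$ of the two communities in class 1, where $0<t_1+t_2<2$, and the rest in class 2. Letting $\varrho\uparrow1$ gives

$$g_0(v_1)+g_0(v_2)\ge g_0(t_1v_1+t_2v_2)+g_0\big((1-t_1)v_1+(1-t_2)v_2\big). \tag{A.4}$$

For $s>0$, the set $I_s=\{y:(sy,y)\in\mathcal D\}$ is an open interval with left endpoint zero. The points $v_i=(sy_i,y_i)$ are feasible with $\varrho=1$ exactly when $y_1+y_2\in I_s$. Applied in both directions, (A.4) shows that $g_0(v_1)+g_0(v_2)$ then depends only on $y_1+y_2$. As in Step 1, it follows that $g_0(sy,y)=y\psi(s)+\gamma(s)$ for some functions $\psi$ and $\gamma$.

*Step 3: the functions $\gamma$ and $\psi$.* For any positive $s_i,y_i$ and any $\varrho\in(0,1]$, the points $v_i=\eta y_i(s_i,1)$ are feasible when $\eta$ is small. Take $(t_1,t_2)=(1,1/2)$ in (A.4) and let $\eta\to0$. We obtain

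$$\gamma(s_1)\ge\gamma\Big(\frac{2y_1s_1+y_2s_2}{2y_1+y_2}\Big).$$

The argument on the right can be any positive number, so $\gamma$ is constant. Taking $t_1=t_2=1/2$ in (A.4) now shows that $\psi$ is convex.

Finally, let $v_1=v_2=\eta(s,1)$ and $\varrho<1$, and mix the two communities equally. Uniqueness of the maximizer gives $\psi(s)>\psi\big(s\sqrt{(1+\varrho)/2}\big)$ for all $s>0$ and $0<\varrho<1$. Thus $\psi$ is strictly increasing. ∎

### Two lemmas

For a nonempty set $S$, choose a community $G_a$ maximizing $\sigma(S\cap G_a)$ and call it the *main community* of $S$. Put

$$S'=S\cap G_a,\qquad S''=S\setminus G_a,\qquad u=\sigma(S'),\qquad r=\sigma(S'').$$

**Lemma A.1.** *Under (2.2), $\mathbb E[A(S)-A(S')]\le(2-\delta)ur+(1-\delta)r^2$, and $\sqrt{\mathbb EA(S)}\le u+(1-\delta/2)r$.*

*Proof.* Pairs between $S'$ and $S''$ contribute at most $2(1-\delta)ur$. Pairs inside $S''$ contribute at most

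$$(1-\delta)r^2+\delta\sum_{b\ne a}\sigma(S\cap G_b)^2\le(1-\delta)r^2+\delta ur.$$

This proves the first claim. The second follows from $\mathbb EA(S')=u^2$. ∎

The next lemma controls the gain from splitting a community. A direct union bound would put $\log n$ under the square root and lead to $\log^2n$ in (3.2). We avoid this by chaining over the node weights.

**Lemma A.2.** *Suppose $d\ge1$. With probability at least $1-Cn^{-2}$, the following holds for all $a$ and all nonempty $T\subseteq G_a$. If $t=\sigma(T)/s_a$ and $z=\mathbf 1_T-t\mathbf 1_{G_a}$, then*

$$|z^TXz|\le C\sigma(T)\sqrt{|T|\log(e/t)}+C|T|\log n.$$

*Proof.* Fix $a$, the size $k=|T|$, and the integer $j\ge0$ with $2^{-j-1}<t\le2^{-j}$. Since $\sigma_is_a\ge1$ and $s_a\le n$, we have $j\le2\log_2n$. Let $J$ be the least nonnegative integer with $2^J(j+1)\ge\log n$. Then $2^J(j+1)\le C\log n$. Define

$$N_l=\{i\in G_a:\sigma_i>4^{-l}2^{-j}s_a/k\},\qquad\text{so that}\quad|N_l|\le4^l2^jk.$$

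Put $T_{-1}=\emptyset$, $T_l=T\cap N_l$ for $0\le l<J$, and $T_J=T$. The set $T_l$ determines $T_{l-1}$, and

$$\sigma(T_l\setminus T_{l-1})\le8\cdot4^{-l}\sigma(T).$$

The number of possible sets $T_l$ is at most $(e4^l2^j)^k$ for $l<J$, and at most $n^k$ for $l=J$. In both cases its logarithm is at most $2^{l+1}k(j+1)$.

For $U=T$, write $A(T,U)$ as the sum of the increments $A(T_l)-A(T_{l-1})$. For $U=G_a$, use the increments $A(T_l\setminus T_{l-1},G_a)$. In either case the $l$th increment has mean at most $16\cdot4^{-l}\sigma(T)\sigma(U)$.

Apply (A.1) with $x_l=2^{l+1}k(j+1)+10\log n$, and take a union bound over $T_l$ and over the at most $Cn^4$ values of $(a,k,j,l)$. With the stated probability, every increment deviates from its mean by at most

$$8\cdot2^{-l}\sqrt{x_l\,\sigma(T)\sigma(U)}+2x_l.$$

At most $k$ levels have $T_l\ne T_{l-1}$. Summing over these levels gives

$$|X(T,U)|\le C\sqrt{\sigma(T)\sigma(U)\{k(j+1)+\log n\}}+Ck\log n.$$

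Another application of (A.1) gives $|X(G_a)|\le C(s_a\sqrt{\log n}+\log n)$ for all $a$. Substitute these bounds into

$$z^TXz=X(T)-2tX(T,G_a)+t^2X(G_a).$$

The claim follows from $ts_a=\sigma(T)$, $t\le1$, $j+1\le2\log(e/t)$ and $\sigma(T)\le k$. ∎

### Proof of Theorem 3.2

We may assume that (3.1) has a solution. Then (3.2) holds and $n\ge d\ge C_0^3$. Every solution has $\tau\ge C_0^2\log n/\delta$ and $\epsilon\le1$. The events used below do not depend on $(\tau,\epsilon)$. Their total failure probability is at most $Cn^{-2}$, which is below $1/n$ for large $C_0$.

Let $B=A-\tau I$ and $q(S)=B(S)_+^{(1+\epsilon)/2}$. In the manner of linear programming duality, we construct node prices $w_i$ such that

$$q(G_a)=w(G_a)\ \text{ for all }a,\qquad q(S)<w(S)\ \text{ for every other nonempty }S. \tag{A.5}$$

Summing (A.5) over the classes of a partition proves the theorem.

*Step 1: the prices.* For $i\in G_a$, apply (A.1) to $A(\{i\},G_a)$ with $x=10\log n$. For large $C_0$, (3.1) and (3.2) give

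$$|B(\{i\},G_a)-d_i|\le\delta d_i/100\qquad\text{for all }i.$$

Define

$$\hat s_a=\sqrt{B(G_a)},\qquad\hat\sigma_i=B(\{i\},G_a)/\hat s_a,\qquad w_i=\hat\sigma_i\hat s_a^{\,\epsilon}.$$

Then $\hat\sigma(G_a)=\hat s_a\ge1$, and the equalities in (A.5) hold. Since $\sum_{i\in G_a}d_i=s_a^2$, we also have

$$|\hat\sigma_i/\sigma_i-1|\le\delta/50. \tag{A.6}$$

*Step 2: subsets of one community.* On $G_a$, the matrix $M=B-\hat\sigma\hat\sigma^T$ has zero row sums. Let $T\subseteq G_a$ be nonempty with $v:=\hat\sigma(T)/\hat s_a\le1/2$, and take $t,z$ as in Lemma A.2. By (A.6), $v/2\le t\le2/3$, so $\|z\|^2\ge|T|/9$. Since $\sigma^Tz=0$,

$$M(T)=z^TMz\le z^TBz=z^TXz-\tau\|z\|^2.$$

Apply Lemma A.2, and use the two bounds

$$C\sigma(T)\sqrt{|T|\log(e/t)}\le\frac{\tau|T|}{36}+\frac{9C^2}{\tau}\sigma(T)^2\log(e/t),\qquad C\log n\le\frac\tau{36}.$$

Together with (A.6) and $\log(e/t)\le4\log(1/v)$, they give

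$$M(T)\le\frac C\tau\hat s_a^2v^2\log\frac1v-\frac{\tau|T|}{18}. \tag{A.7}$$

This is also true for $T=\emptyset$, with both sides zero.

Now let $S'\subseteq G_a$ be any nonempty set. Put $\hat u=\hat\sigma(S')$, $h=\hat u/\hat s_a$ and $m'=\min(|S'|,|G_a\setminus S'|)$. Because the rows of $M$ sum to zero, $M(S')=M(G_a\setminus S')$. Apply (A.7) to whichever of these sets has $v=\min(h,1-h)$.

We have $v^2\log(1/v)\le2h^2\log(1/h)$. This is clear for $h\le1/2$, and otherwise follows from $v^2\log(1/v)\le v/e\le\log(1/h)/e$. Since $\epsilon\tau\ge C_0$,

$$B(S')\le\hat u^2\Big(1+\frac C\tau\log\frac1h\Big)-\frac{\tau m'}{18}\le\hat u^2h^{-\epsilon}-\frac{\tau m'}{18}\le Y^2-\frac{\tau m'}{18}, \tag{A.8}$$

where $Y=\hat u\,h^{-\epsilon/(1+\epsilon)}$. Note that $\hat u\le Y\le\hat s_a$ and $Y^{1+\epsilon}=w(S')$.

*Step 3: arbitrary sets.* Let $S$ be nonempty and not a community, with main community $G_a$. Use the notation of Lemma A.1 and Step 2, and put $\hat r=\hat\sigma(S'')$ and

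$$m=m'+|S''|=\min(|S|,|S\triangle G_a|)\ge1.$$

For given $a$ and $m$ there are at most $2n^m$ such sets. Apply (A.1) with $\xi=\delta/4$ and $x=10m\log n$, followed by Lemma A.1 and (A.6). Simultaneously for all $S$,

$$\begin{aligned}A(S)-A(S')&\le(1-\delta/4)(2ur+r^2)+120\,m\log n/\delta\\&\le(1-\delta/8)(2\hat u\hat r+\hat r^2)+120\,m\log n/\delta.\end{aligned}$$

We have $B(S)=B(S')+A(S)-A(S')-\tau|S''|$. Using (A.8) and $\tau/18>120\log n/\delta$, we get

$$B(S)<Y^2+(1-\delta/8)(2\hat u\hat r+\hat r^2)\le\{Y+(1-\delta/16)\hat r\}^2.$$

Since $0<Y+\hat r\le\hat\sigma([n])\le2n$, the mean value theorem yields

$$q(S)<Y^{1+\epsilon}+(1+\epsilon)(2n)^\epsilon(1-\delta/16)\hat r.$$

By (3.1), $(1+\epsilon)(2n)^\epsilon\le e^{3\epsilon\log n}\le e^{\delta/16}$, so the coefficient of $\hat r$ is at most one. Also $\hat r\le w(S'')$, because every $\hat s_b\ge1$. Hence $q(S)<w(S')+w(S'')$, which proves (A.5). ∎

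### Proof of Theorem 3.1

Let $r_k$ be the quantity $r$ of Lemma A.1 for class $V_k$. By that lemma and (A.2), uniformly in $\mathbf e$,

$$Q_{\rm SQ}(\mathbf e)-Q_{\rm SQ}(\mathbf c)\le-\frac\delta2\sum_kr_k+o_P\big(\sqrt{n\lambda_n}\big).$$

For a maximizer, all but $o_P(n)$ nodes therefore belong to the main community of their class. Each community has size of order $n$, so it must be the main community of some class. There are at most $K$ classes, so this correspondence is a bijection. Weak consistency follows.

Suppose now that $\lambda_n/\log n\to\infty$. By (A.1) and union bounds, with probability tending to one,

$$\max_{i,a}|X(\{i\},G_a)|=o(\lambda_n),\qquad A(T)\le C\lambda_n|T|^2/n+C|T|\log n\quad\text{for all }T.$$

In particular, $A(G_a)=(1+o(1))s_a^2$. For a maximizer, put $T_a=G_a\setminus V_a$ and $R_a=V_a\setminus G_a$. These sets have size $o_P(n)$ by the first part. Concavity of the square root gives

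$$\begin{aligned}Q_{\rm SQ}(\mathbf e)-Q_{\rm SQ}(\mathbf c)&\le\sum_a\frac{2A(R_a,G_a)-2A(T_a,G_a)+A(R_a)+A(T_a)}{2\sqrt{A(G_a)}}\\&\le-(\delta-o_P(1))\sum_{i:e_i\ne c_i}\sigma_i.\end{aligned}$$

The left side is nonnegative, so $\mathbf e=\mathbf c$ with probability tending to one. ∎

### Proof of Theorem 3.3

With probability tending to one, $\bar d\asymp d\asymp\lambda_n$. In case (i) we then have $\epsilon\tau\to\infty$, $\epsilon\log n\to0$ and $\tau=o(d)$, so Theorem 3.2 applies.

In case (ii), let $\xi=\lambda_n^{-1/3}$. Choose a deterministic $\tau_0\asymp\lambda_n^{1/2}$ with $\mathbb P(\tau\ge\tau_0)\to1$. We first show that, with probability tending to one,

$$A(S)\le(1+\xi)\mathbb EA(S)+\tau_0|S|\qquad\text{for all }S. \tag{A.9}$$

Let $k=|S|\geq1$. If $k\ge n/\lambda_n^2$, use (A.1) with $x=2k\log(en/k)$, for which $3x/\xi\le\tau_0k$ when $n$ is large.

If $k<n/\lambda_n^2$, the number of edges in $S$ has mean at most $Ck^2\lambda_n/n\le Ck\sqrt{k/n}$. Failure of (A.9) requires at least $\tau_0k/2$ edges. By the Chernoff bound, this has probability at most $(2eC\sqrt{k/n}/\tau_0)^{\tau_0k/2}$.

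In both cases the failure probability is at most $2(k/en)^{2k}$ for large $n$. There are at most $(en/k)^k$ sets of size $k$, and $\sum_{k=1}^n(k/en)^k\to0$. This proves (A.9).

Now divide all weights by $\sigma([n])$ and the criterion by $\sigma([n])^{1+\epsilon}$. Then $\sum_as_a=1$, and each $s_a$ is bounded away from zero. Put $\bar w_i=\sigma_is_{c_i}^\epsilon$. By (A.9), Lemma A.1 and the mean value theorem, the contribution $q(S)$ of a class $S$ satisfies

$$\frac{q(S)}{1+\xi}\le u^{1+\epsilon}+(1+\epsilon)(1-\delta/2)r\le\bar w(S)-\epsilon\{u(s_a-u)+r\}$$

for large $n$. The last step uses $s_a^\epsilon-u^\epsilon\ge\epsilon(s_a-u)$ and $\min_bs_b^\epsilon\to1$.

On the other hand, (A.1) gives $Q_{\tau,\epsilon}(\mathbf c)=\bar w([n])+O_P(\lambda_n^{-1/2})$. Summing over the classes of any maximizer, with $a_k$ indexing their main communities, we obtain

$$\sum_k\{u_k(s_{a_k}-u_k)+r_k\}=O_P(\xi/\epsilon)=o_P(1).$$

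Fix $a$. The classes with $a_k=a$ have total $\sum u_k=s_a-o_P(1)$. Their contribution to the last sum is at least $(\sum u_k)(s_a-\max u_k)$, so one of them has $u_k=s_a-o_P(1)$. It also has $r_k=o_P(1)$. All rescaled weights are of order $1/n$, so this class differs from $G_a$ in $o_P(n)$ nodes. ∎

## References

[1] Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* **62** 471–487.

[2] Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

[3] Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci. USA* **106** 21068–21073.

[4] Chen, Y., Li, X. and Xu, J. (2018). Convexified modularity maximization for degree-corrected stochastic block models. *Ann. Statist.* **46** 1573–1602.

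[5] Chen, Y., Sanghavi, S. and Xu, H. (2014). Improved graph clustering. *IEEE Trans. Inform. Theory* **60** 6440–6455.

[6] Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* **17**.

[7] Dhillon, I. S. and Modha, D. S. (2001). Concept decompositions for large sparse text data using clustering. *Machine Learning* **42** 143–175.

[8] Feige, U. and Kilian, J. (2001). Heuristics for semirandom graph problems. *J. Comput. System Sci.* **63** 639–671.

[9] Fortunato, S. and Barthélemy, M. (2007). Resolution limit in community detection. *Proc. Natl. Acad. Sci. USA* **104** 36–41.

[10] Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* **46** 2153–2185.

[11] Jalali, A., Han, Q., Dumitriu, I. and Fazel, M. (2015). Relative density and exact recovery in heterogeneous stochastic block models. arXiv:1512.04937.

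[12] Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83** 016107.

[13] Newman, M. E. J. and Girvan, M. (2004). Finding and evaluating community structure in networks. *Phys. Rev. E* **69** 026113.

[14] Shi, J. and Malik, J. (2000). Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* **22** 888–905.

[15] Traag, V. A., Van Dooren, P. and Nesterov, Y. (2011). Narrow scope for resolution-limit-free community detection. *Phys. Rev. E* **84** 016114.

[16] van Laarhoven, T. and Marchiori, E. (2014). Axioms for graph clustering quality functions. *J. Mach. Learn. Res.* **15** 193–215.

[17] Zhao, Ying and Karypis, G. (2004). Empirical and theoretical comparisons of selected criterion functions for document clustering. *Machine Learning* **55** 311–331.

[18] Zhao, Yunpeng, Levina, E. and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. *Ann. Statist.* **40** 2266–2292. Correction, with P. J. Bickel and A. Chen, *Ann. Statist.* **43** (2015).
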